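# Screening the Sinkhorn Dual as Well as an Oracle, in Almost-Linear Local Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Screening accelerates regularized optimal transport by freezing most dual variables and optimizing the others. We compare it with an oracle that knows the best variables to keep. Suppose that some choice of rows and columns, containing $B$ nonzero kernel entries, can be rescaled to reach marginal violation $\epsilon$. Given the initial marginals, our deterministic algorithm reaches violation $(1+\delta)\epsilon$ by rescaling rows and columns that contain $O(B/\delta)$ entries. Its running time is $(B/\delta)^{1+o(1)}$, plus a term subpolynomial in the numerical parameters, including the inverse regularization. No incoherence or spectral gap is assumed. The result holds for smooth convex network objectives with obstacles and $\ell_1$ penalties. In particular, it solves $\ell_1$-regularized PageRank in time almost linear in the volume of the solution, with subpolynomial dependence on the teleportation parameter.

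## 1 Introduction

Entropic regularization turns optimal transport (OT) into a matrix scaling problem (Cuturi, 2013). Sinkhorn's algorithm and its greedy variant solve it in time polynomial in the inverse regularization $1/\eta$ (Altschuler et al., 2017). Interior point methods remove this polynomial dependence and run in time almost linear in the size of the kernel (Chen et al., 2022). All of these bounds pay for the whole kernel.

Alaya et al. (2019) proposed to pay only for a budget of dual variables. Their Screenkhorn algorithm, inspired by safe screening for the Lasso (El Ghaoui et al., 2010), bounds the scalings from below. It uses the row and column sums of the kernel to fix some variables at the bound, and optimizes the rest. This raises two questions. Can a screening rule compete with the *best* use of the budget? Can it run as fast as if the right variables had been known in advance?

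For general convex objectives, competing with the best sparse solution is computationally hard (Foster et al., 2015). The second question has been studied mostly for quadratic objectives on graphs. For PageRank with teleportation $\alpha$ and sparsity parameter $\rho$, the solution has volume at most $1/\rho$, but the classical local algorithms take time $\widetilde O(1/(\alpha\rho))$ (Andersen et al., 2006; Fountoulakis et al., 2019). Fountoulakis and Yang (2022) asked for $\widetilde O(1/(\sqrt\alpha\rho))$. The working-set methods of Martínez-Rubio et al. (2023) reduce the dependence on $\alpha$, but lose a factor of the support size because they solve a new problem whenever the set grows. For flow diffusion, there are local algorithms with polynomial overhead (Fountoulakis et al., 2020) and an algorithm near-linear in the *whole* graph (Chen et al., 2021). To our knowledge, a bound almost linear in the volume of the solution was not known even in these quadratic cases.

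We answer both questions positively. The contributions are as follows.

- **A rule.** An $\ell_1$ penalty on the dual variables matches the best trade-off between budget and marginal violation, up to constant factors, for every kernel and every $\eta$.
- **An algorithm.** We solve the penalized problem in time almost linear in that best budget. Variables are discovered during an interior point run, and the decrease of its potential pays for every variable examined.
- **Consequences.** The constrained problem of Screenkhorn, $\ell_1$-regularized PageRank and quadratic flow diffusion are solved in time almost linear in the volume of their true active sets.

Several tools are borrowed. Lemma 1 is a discrete form of the $L^1$ contraction principle of Brezis and Strauss (1973). We use the power barrier of Chen et al. (2022), the idea of inserting arcs during a run (van den Brand, Liu and Sidford, 2023), and the data structure of Chen et al. (2024). Piecewise linear approximation of convex flow costs is classical (Hochbaum and Shanthikumar, 1990).

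Section 2 sets up the problem. Section 3 presents the rule and the algorithm, Section 4 their guarantees, and Section 5 the applications. Proofs are in the supplementary material.

*Notation.* The row and column sums of a matrix $A$ are $r(A)$ and $c(A)$, and $\|A\|_1$ is the sum of the absolute values of its entries. We write $\partial$ for the subdifferential. Running times count real arithmetic operations, including exponentials and logarithms.

## 2 Regularized discrete OT

**Dual of Sinkhorn divergence.** Let $\mu\in\mathbb R^n$ and $\nu\in\mathbb R^m$ be probability vectors, and let $K=e^{-C/\eta}$. Infinite costs are allowed, so $K$ may be sparse. With $P(u,v)_{ij}=e^{u_i}K_{ij}e^{v_j}$, the dual problem is
$$\min_{u,v}\ \|P(u,v)\|_1-\langle u,\mu\rangle-\langle v,\nu\rangle. \tag{1}$$
Fix a reference pair $(u^0,v^0)$ and put $A=P(u^0,v^0)$. A variable is *screened* if it keeps its reference value. Screenkhorn takes constant vectors $u^0,v^0$ and a parameter $\kappa>0$, and solves
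$$\min_{u\ge u^0,\ v\ge v^0}\ \|P(u,v)\|_1-\kappa\langle u,\mu\rangle-\kappa^{-1}\langle v,\nu\rangle. \tag{2}$$

**Network form.** Consider a finite loopless multigraph on $V\cup\{o\}$, where the *ground* $o$ has potential $y_o=0$. For an oriented edge $e=(i,j)$, write $t_e(y)=y_i-y_j$. We study
$$F(y)=\sum_e\psi_e(t_e(y))+\sum_{i\in V}\sigma_i(y_i),\qquad \sigma_i(t)=\sup_{a\in I_i}at. \tag{3}$$
Each $\psi_e$ is convex and differentiable, with $\psi_e(0)=\psi_e'(0)=0$. Each $I_i$ is a nonempty closed interval. Singletons give linear terms, bounded intervals add $\ell_1$ penalties, and half-lines give sign constraints.

For a flow $f$ on the edges, let $a_i(f)$ be its net inflow at $i\in V$. Then
$$\sum_e f_e\,t_e(y)+\sum_i a_i(f)\,y_i=0. \tag{4}$$
Write $a(y)$ for the net inflow of the flow $f_e=\psi_e'(t_e(y))$. For $y\in\operatorname{dom}F$, define
$$\operatorname{res}_i(y)=\operatorname{dist}\big(a_i(y),\partial\sigma_i(y_i)\big),\qquad \operatorname{res}(y)=\sum_i\operatorname{res}_i(y).$$
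This residual vanishes exactly at the minimizers. Let $d_i\ge1$ be the degree of $i$. Set $\operatorname{vol}(S)=\sum_{i\in S}d_i$ and $\operatorname{vol}(y)=\operatorname{vol}(\operatorname{supp}y)$.

To write (1) in this form, take $y_i=u_i-u_i^0$ for rows and $y_j=v_j^0-v_j$ for columns. Each nonzero entry gives an edge, and
$$\psi_{ij}(t)=A_{ij}(e^t-1-t),\qquad I_i=\{r_i(A)-\mu_i\},\qquad I_j=\{\nu_j-c_j(A)\}.$$
Then $\operatorname{res}(y)=\|r(P)-\mu\|_1+\|c(P)-\nu\|_1$ is the marginal violation. For (2), use
$$I_i=(-\infty,\,r_i(A)-\kappa\mu_i],\qquad I_j=[\kappa^{-1}\nu_j-c_j(A),\,\infty).$$
For a dense kernel, a budget of $n_b$ rows and $m_b$ columns has volume $n_bm+m_bn$.

## 3 Screened dual with an oracle budget

**Motivation.** A rule that sees only the row and column sums cannot compete with an oracle. Ignoring normalization, take $\mu=\nu=(3,4,\dots,4)$ and hide an index $k\ge2$. Set $A_{1k}=A_{k1}=A_{kk}=2$, set $A_{ii}=4$ for $i\ne1,k$, and let the other entries be zero.

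Rescaling rows and columns $1$ and $k$ gives exact marginals, with $P_{1k}=P_{k1}=3$ and $P_{kk}=1$. If row $k$ and column $k$ are both screened, the violation is at least $|P_{1k}-3|+|P_{1k}-2|\ge1$. The sums do not reveal $k$. A deterministic static rule therefore needs at least $n-1$ variables where four suffice.

**Screening by a penalty.** For $\tau>0$, put
$$F_\tau(y)=F(y)+\tau\sum_i d_i|y_i|.$$
This is (3) with the intervals $J_i=I_i+[-\tau d_i,\tau d_i]$. Denote its vertex terms by $\sigma_i^\tau$ and its residual by $\operatorname{res}^\tau$. The following property takes the place of a conditioning assumption.

**Lemma 1.** *Let $y,y'\in\operatorname{dom}F$. If $s\in[-1,1]^V$ satisfies $s_i=\operatorname{sign}(y_i-y_i')$ whenever $y_i\ne y_i'$, then $\langle s,a(y)-a(y')\rangle\le0$. Consequently,*
$$\|a(y)-a(y')\|_1\le2\operatorname{res}(y)+2\operatorname{res}(y').$$

**Proposition 1 (oracle inequality).** *If $\operatorname{res}^\tau(y)\le\tau$, then for every $y^\circ\in\operatorname{dom}F$,*
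$$\operatorname{res}(y)\le\operatorname{res}(y^\circ)+2\tau\operatorname{vol}(y^\circ)+2\tau,\qquad
\operatorname{vol}(y)\le2\operatorname{vol}(y^\circ)+\frac{\operatorname{res}(y^\circ)}{\tau}+1.$$

**Screening with an unknown budget.** Define the *oracle budget*
$$B(\epsilon)=\max\big\{1,\ \min\{\operatorname{vol}(y):\operatorname{res}(y)\le\epsilon\}\big\}.$$
Our algorithm guesses this number and follows the minimizers of $F_\tau$ as $\tau$ is halved. By Proposition 1, each problem along the way starts with a residual of order $\tau$ times the budget. The subroutine Explore exploits this.

> **Algorithm 1: Localkhorn$(\epsilon,\delta)$**
>
> For $B=1,2,4,\dots$:
> 1. Set $\tau_{\min}=\delta\epsilon/(4B)$ and $y=0$. Choose an integer $k$ with $\tau=2^k\tau_{\min}\in[U,2U)$, where $U$ is defined in Section 4.
> 2. While $\tau>\tau_{\min}$:
>    - Halve $\tau$.
>    - If $\operatorname{res}(y)+\tau\operatorname{vol}(y)>17\tau B/\delta$, go to the next $B$.
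>    - Set $y\leftarrow\text{Explore}(y,\tau,17B/\delta)$.
> 3. If $\operatorname{res}(y)\le(1+\delta)\epsilon$ and $\operatorname{vol}(y)\le7B/\delta$, return $y$.

## 4 Theoretical analysis and guarantees

We assume a known $U\ge2$ such that
$$\text{each }\psi_e'\text{ is }U\text{-Lipschitz},\qquad \inf F\ge-U,\qquad \operatorname{res}(0)\le U. \tag{5}$$
In unit time, the algorithm can read $d_i$, $I_i$ or the next edge at $i$, and can evaluate $\psi_e'$ or $\max_{|t|\le D}(ft-\psi_e(t))$. The last expression has a closed form in our applications.

The algorithm also receives $\operatorname{res}(0)$ and the vertices with $\operatorname{res}_i(0)>0$, sorted by $\operatorname{res}_i(0)/d_i$. For OT this amounts to the row and column sums and a sort, which is the preprocessing that Screenkhorn uses.

**Proposition 2 (local solver).** *Let $b\ge1$ and $1/(Ub)\le\tau\le U$. Suppose that $y^0\in\operatorname{dom}F$ satisfies*
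$$\operatorname{res}(y^0)+\tau\operatorname{vol}(y^0)\le\tau b,\qquad \tau\|y^0\|_1\le U+1.$$
*Then Explore$(y^0,\tau,b)$ returns $y$ with $\operatorname{res}^\tau(y)\le\tau$ and $\tau\|y\|_1\le U+1$. It is deterministic and takes time $N^{1+o(1)}$, where $N=b+e^{\sqrt{\log U}}$.*

Explore improves a flow on the edges read so far. It *opens* a vertex, meaning that it reads its edges, once the net inflow there has changed by about $\tau d_i/10$. The difficulty is that the iterates of an interior point method can wander and open irrelevant vertices, whose barrier terms cause more wandering.

We prevent this by placing a toll on changes of inflow, and by making each step decrease the potential in proportion to the inflow it moves. Lemma 1 shows that the restricted optimum pays little toll, whichever vertices are open. The total weight of the barrier terms is kept at the same level. The potential available in a phase then pays for opening a volume of only $bN^{o(1)}$.

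**Theorem 1.** *Assume (5), and let $\epsilon\in[1/U,1]$ and $\delta\in(0,1]$. Localkhorn deterministically returns $y$ with*
$$\operatorname{res}(y)\le(1+\delta)\epsilon,\qquad \operatorname{vol}(y)\le14B(\epsilon)/\delta,$$
*in time*
$$\Big(B(\epsilon)/\delta+e^{\sqrt{\log U}}\Big)^{1+o(1)}.$$
*Moreover, $\operatorname{vol}(y)\le2\operatorname{vol}(y^\star)+1$ for every minimizer $y^\star$ of $F$.*

The bound does not involve the size of the graph, and $e^{\sqrt{\log U}}=U^{o(1)}$. Since $B(\epsilon)\le\max\{1,\operatorname{vol}(y^\star)\}$, a sparse minimizer is approximated in time almost linear in the number of edges incident to its support.

## 5 Applications

### 5.1 Regularized OT

**Corollary 1.** *Suppose that some coupling of $\mu$ and $\nu$ is supported on the nonzero entries of $A$. Let $U_0\ge2$ bound $\|A\|_1$, $\kappa^{\pm1}$, $1/\epsilon$, and $|\log A_{ij}|$ over those entries. Then Theorem 1 holds for (1) and (2), with $U=U_0^{O(1)}$.*

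Consider a dense $n\times n$ kernel with polynomially bounded $U_0$. If rescaling some $k\ge1$ rows and columns achieves violation $\epsilon$, then Localkhorn achieves violation $2\epsilon$ with at most $14k$ of them, in time $(kn)^{1+o(1)}$. For (2), one may take $k$ to be the number of variables strictly above their bounds at the optimum, however many survive the static test.

Computing the initial sums from scratch takes one pass over $A$. This pass is shared when many histograms are compared under the same cost. It is unnecessary when $A$ is an earlier plan with known marginals.

### 5.2 Local diffusions on graphs

Take an undirected graph with adjacency matrix $\mathsf A$, degree matrix $\mathsf D$ and no isolated vertices. Fix a seed $s$ and $\alpha,\rho\in(0,1)$. Put $Q=\mathsf D-(1-\alpha)\mathsf A$. The personalized PageRank vector is $\pi=\alpha\mathsf DQ^{-1}\mathbf 1_s$. Its $\ell_1$-regularized version is
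$$y^\star=\arg\min_y\ \tfrac12y^\top Qy-\alpha y_s+\alpha\rho\|\mathsf Dy\|_1.$$

**Corollary 2.** *For $\epsilon\in(0,1)$, a vector $y$ with $\|y-y^\star\|_2\le\epsilon$ can be computed from adjacency lists, without preprocessing, in time*
$$\operatorname{vol}(y^\star)^{1+o(1)}+(\alpha\epsilon)^{-o(1)}.$$
*In particular, one obtains $\|y-\mathsf D^{-1}\pi\|_\infty\le2\rho$ in time $\rho^{-1-o(1)}+\alpha^{-o(1)}$.*

Quadratic flow diffusion minimizes $\frac12y^\top Ly+\langle w,y\rangle$ over $y\ge0$, where $L$ is a weighted Laplacian and $w$ is sink capacity minus source mass. This is (3) with $I_i=(-\infty,w_i]$. Theorem 1 applies under (5), and it needs no lower bound on the sink capacities.

## 6 Conclusion

For smooth network objectives, an oracle that reveals the best variables saves only constant factors in budget and accuracy. These variables can also be replaced by a comparable set in time almost linear in their volume. The result is asymptotic: the data structure we use has large subpolynomial overhead, and we report no experiments. A practical implementation with the same guarantee remains open.

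## 7 Supplementary material

### 7.1 Proof of Lemma 1

Put $s_o=0$ and $z=y-y'$. By (4),
$$-\langle s,a(y)-a(y')\rangle=\sum_{e=(i,j)}(s_i-s_j)\big(\psi_e'(t_e(y))-\psi_e'(t_e(y'))\big).$$
If $z_i=z_j$, the second factor vanishes. If $z_i>z_j$, it is nonnegative. In that case $z_i>0$ or $z_j<0$, so $s_i=1$ or $s_j=-1$, and the first factor is nonnegative too. The case $z_i<z_j$ is symmetric. This proves the first claim.

Let $p_i\in\partial\sigma_i(y_i)$ and $p_i'\in\partial\sigma_i(y_i')$ be nearest to $a_i(y)$ and $a_i(y')$. Where $y_i=y_i'$, choose $s_i=\operatorname{sign}(p_i-p_i')$. Monotonicity of $\partial\sigma_i$ and the first claim give
$$\|p-p'\|_1=\langle s,p-p'\rangle\le\operatorname{res}(y)+\operatorname{res}(y').$$
The triangle inequality finishes the proof. ∎

### 7.2 Proof of Proposition 1

Let $z_i\in\partial\sigma_i^\tau(y_i)$ be nearest to $a_i(y)$. Let $p_i\in\partial\sigma_i(y_i)$ be nearest to $z_i$, and put $w_i=z_i-p_i$. Then $|w_i|\le\tau d_i$, and $w_i=\tau d_i\operatorname{sign}y_i$ when $y_i\ne0$. Let $p_i^\circ\in\partial\sigma_i(y_i^\circ)$ be nearest to $a_i(y^\circ)$.

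Set $s_i=\operatorname{sign}(y_i-y_i^\circ)$ where the two coordinates differ, and $s_i=\operatorname{sign}w_i$ elsewhere. Then $s_i(p_i-p_i^\circ)\ge0$, by monotonicity in the first case and because $p_i$ is a projection in the second. Lemma 1 therefore gives
$$\langle s,w\rangle\le\operatorname{res}(y^\circ)+\tau.$$
Outside $S=\operatorname{supp}y^\circ$ we have $s_iw_i=|w_i|$. Hence
$$\sum_{i\notin S}|w_i|\le\operatorname{res}(y^\circ)+\tau\operatorname{vol}(S)+\tau.$$
The left side is at least $\tau\operatorname{vol}(\operatorname{supp}y\setminus S)$, which proves the volume bound. The residual bound follows from $\operatorname{res}(y)\le\|w\|_1+\tau$. ∎

### 7.3 Proof of Proposition 2

We use two published results.

**Fact A** (min-ratio cycle solver; Chen et al., 2024, Section 3). Consider a network with at most $M$ arcs, with gradients $g$ and positive lengths $\ell$ such that $|g|$, $\ell$ and $1/\ell$ are at most $\exp(\log^{O(1)}M)$. Write $\|\Delta\|_\ell=\sum_p\ell_p|\Delta_p|$. There are a number $\chi=M^{-o(1)}\le1$ and a deterministic data structure which, for parameters $q,\lambda\in[M^{-o(1)},1]$, maintains a circulation under these operations:

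- Insert an arc, or read an arc's flow and change its gradient and length.
- *Step:* either certify that $\langle g,\Delta\rangle\ge-q\|\Delta\|_\ell$ for every circulation $\Delta$, or add a circulation with $\langle g,\Delta\rangle=-\chi q\lambda$ and $\|\Delta\|_\ell\le\lambda$.

After a step it reports some arcs and their flows, so that each arc's flow is within $\lambda/\ell_p$ of its last reported value. Any $T$ operations take time $(M+T)M^{o(1)}$, and $T$ steps produce $TM^{o(1)}$ reports.

**Fact B** (van den Brand, Chen, et al., 2023). In a digraph with $M$ arcs, integer weights of magnitude $\exp(\log^{O(1)}M)$ and no negative cycle, single-source shortest paths can be computed deterministically in time $M^{1+o(1)}$.

Call a positive number *moderate* if it and its inverse are at most $(UN)^{O(1)}$. Since $\log U\le\log^2N$, moderate numbers are admissible in both facts when $M\ge N$. We take $M=N^{1+o(1)}$ with $M\ge N$ and
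$$M\ge C_0\,b\log^2(UN)/\chi \tag{6}$$
for a large absolute constant $C_0$. This is possible because $\chi=M^{-o(1)}$.

#### Step 1: the restricted problems

Write $a^0=a(y^0)$. The initial set of open vertices is
$$W_0=\operatorname{supp}y^0\cup\{i:\operatorname{res}_i(y^0)>\tau d_i/4\}.$$
It has volume at most $4b$. Outside the closed neighborhood of $\operatorname{supp}y^0$, we have $\operatorname{res}_i(y^0)=\operatorname{res}_i(0)$. Thus $W_0$ is found by reading the edges at the support and $O(b)$ entries of the sorted list.

Put $D=(U+1)/\tau+1$ and define
$$h_e(f)=\max_{|t|\le D}\big(ft-\psi_e(t)\big),\qquad
h_i(a)=\max_{|t|\le D}\big(at-\sigma_i^\tau(t)\big)=D\operatorname{dist}(a,J_i).$$
These functions are convex, nonnegative and $D$-Lipschitz. Also $h_e(0)=0$ and $h_e(f)\ge|f|-U$.

For $W\supseteq W_0$, let $E(W)$ be the set of edges incident to $W$. For a flow supported on $E(W)$, put
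$$G_W(f)=\sum_{e\in E(W)}h_e(f_e)+\sum_{i\in W}h_i(a_i(f)).$$
Let $y^W$ minimize $F_\tau$ among vectors supported in $W$. It exists and satisfies $\tau\|y^W\|_1\le U$, because $F\ge-U$ and $F_\tau(0)=0$. Put $\Gamma_W=-F_\tau(y^W)\in[0,U]$, which is nondecreasing in $W$.

Taking $t=t_e(y^W)$ and $t=y_i^W$ in the definitions of $h_e$ and $h_i$, and using (4), gives
$$G_W(f)\ge\Gamma_W. \tag{7}$$
By optimality of $y^W$, equality holds for the flow $f^W_e=\psi_e'(t_e(y^W))$.

Apply Lemma 1 to the problem with intervals $J_i$ on $W$ and $\mathbb R$ elsewhere. In that problem $y^W$ has residual zero, and $y^0$ has residual at most $\operatorname{res}(y^0)+\tau\operatorname{vol}(y^0)$. We obtain
$$\|a(f^W)-a^0\|_1\le2\tau b\qquad\text{for every }W\supseteq W_0. \tag{8}$$

#### Step 2: phases and invariants

Explore maintains $W$, a flow $f$ on $E(W)$, and a toll $\theta>0$. Define
$$H(f)=G_W(f)+\theta\|a(f)-a^0\|_1,\qquad \Lambda=\theta\tau b.$$
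At all times it keeps
$$|a_i(f)-a_i^0|\le\tau d_i/8\qquad(i\notin W). \tag{9}$$
For these vertices $\operatorname{dist}(a_i^0,I_i)\le\tau d_i/4$, so
$$h_i(a)=0\quad\text{whenever}\quad|a-a_i^0|\le3\tau d_i/4. \tag{10}$$
Opening a vertex, with zero flow on its new edges, therefore leaves $H(f)$ unchanged.

A *phase* starts with $H(f)-\Gamma_W\le40\Lambda$. We will show that it ends with $H(f)-\Gamma_W\le25\Lambda$. We then multiply $\theta$ by $2/3$, which restores the starting condition.

Initially, $f_e=\psi_e'(t_e(y^0))$ and $\theta=\theta_0=\max\{1,G_{W_0}(f)/(\tau b)\}$, a moderate number. We stop after a phase with $25\Lambda\le\gamma^2$, for a small moderate $\gamma$ chosen in Step 6. There are $O(\log(UN))$ phases.

#### Step 3: the network used in a phase

Let $\bar f$ be the flow at the start of the phase. The network contains the edges $E(W)$, with costs $H_e=h_e$. Each endpoint $i\ne o$ of these edges also has a *drain* to $o$, carrying $a_i(f)$, with cost
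$$H_i(a)=\theta|a-a_i^0|+\mathbf 1_{i\in W}\,h_i(a).$$
Together, edges and drains carry a circulation of cost $H(f)$. All their costs are $D'$-Lipschitz, where $D'=D+\theta_0$. In this step, $e$ denotes either kind of arc.

The bound $H(\bar f)\le U+40\Lambda$ gives a moderate bound on $\bar f$, and $f^W$ has one too. Choose a moderate $X\ge\tau M$ that exceeds $|f^W_e-\bar f_e|$ on all arcs, for all $W$ of volume at most $M$. Choose a moderate $\xi\le\min\{\tau/2,\Lambda/(2D'M)\}$ such that $X/\xi$ is a power of two.

Let $\widetilde H_e$ be the piecewise linear interpolation of $z\mapsto H_e(\bar f_e+z)-H_e(\bar f_e)$ at the points $0,\pm\xi,\pm2\xi,\pm4\xi,\dots,\pm X$. For $|z|\le X$,
$$\widetilde H_e(z)\ge H_e(\bar f_e+z)-H_e(\bar f_e),\qquad
\widetilde H_e(z/2)\le\tfrac12\big(H_e(\bar f_e+z)-H_e(\bar f_e)\big)+2D'\xi. \tag{11}$$
The first inequality is convexity. The second follows from the Lipschitz bound if $|z|\le2\xi$. Otherwise some breakpoint $z'$ lies between $z/2$ and $z$, and convexity gives
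$$\widetilde H_e(z/2)\le\frac{z}{2z'}\widetilde H_e(z')\le\tfrac12\big(H_e(\bar f_e+z)-H_e(\bar f_e)\big).$$

Replace $e$ by one parallel *piece* for each segment of $\widetilde H_e$, reversed for the segments to the left of zero. Piece $p$ has capacity $u_p$ equal to the segment's width, and unit cost $c_p$ equal to its slope in the direction away from zero. Flows $x_p\in[0,u_p]$ with net value $z=f_e-\bar f_e$ cost at least $\widetilde H_e(z)$. Filling the segments from $0$ to $z$ attains this cost.

Set $\zeta=\Lambda/M$. To *install* an arc with net value $|z|\le X/2$, take the filling $x^{\rm fill}$ for $z/(1-2\omega)$ and put
$$x=(1-2\omega)x^{\rm fill}+\omega u.$$
The net value is $z$, because the two sides have equal total capacity, and $x_p/u_p\in[\omega,1-\omega]$. The cost is at most $\widetilde H_e(z)+O(\omega D'X)$. We choose a moderate $\omega\le e^{-100}$ that makes this error at most $\zeta$.

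With $\beta=1/\log(1/\omega)$, define the potential
$$\Phi(x)=\frac{\langle c,x\rangle}{\zeta}+\sum_p\varphi_p(x_p),\qquad
\varphi_p(x)=\Big(\frac{u_p}{x}\Big)^\beta+\Big(\frac{u_p}{u_p-x}\Big)^\beta.$$
Then $\varphi_p'=\ell_p^+-\ell_p^-$, where
$$\ell_p^-=\frac{\beta}{x_p}\Big(\frac{u_p}{x_p}\Big)^\beta,\qquad
\ell_p^+=\frac{\beta}{u_p-x_p}\Big(\frac{u_p}{u_p-x_p}\Big)^\beta.$$
Piece $p$ gets gradient $\partial_p\Phi$ and length $\ell_p=\ell_p^++\ell_p^-$. Finally, each drain is followed in series by a *meter*: an unconstrained arc with gradient zero and length $\theta/\zeta$.

> **Algorithm 2: one phase of Explore**
>
> 1. Install all arcs with $z=0$. Start Fact A with $q=1/50$ and $\lambda=\beta\chi q/10$.
> 2. Open every $i\notin W$ whose last meter reading shows $|a_i-a_i^0|\ge\tau d_i/10$. Install its new edges and the new drains with $z=0$. Reinstall its own drain at its current net value, with the new cost.
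> 3. Request a step. If a certificate is returned, read all flows and stop. Otherwise recompute the gradients and lengths of the reported pieces, and go to line 2.

The data structure stores increments of $x$. Installations change only offsets that we store separately, and they preserve flow conservation.

#### Step 4: progress and locality

Assume for now that the phase installs at most $M$ pieces and meters in total.

*Invariant (9).* A meter's reading error, and its change in one step, are each at most $\lambda\zeta/\theta=\lambda\tau b/M\le\tau/100$. Hence (9) holds, including at the moment when $i$ is opened. At that moment we also have
$$|a_i(f)-a_i^0|\ge\tau d_i/12. \tag{12}$$

*Installations.* When $i$ is opened, the net value of its drain satisfies $|z|\le\tau d_i/4$. The breakpoints surrounding $z$ have magnitude at most $\tau d_i/2$, so they correspond to inflows within $5\tau d_i/8$ of $a_i^0$. By (10), opening changes neither $\widetilde H_i(z)$ nor $H(\bar f)$.

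Each installation of an arc thus raises $\langle c,x\rangle$ by at most $\zeta$. Each newly installed piece has $\varphi_p\le2e$. All installations together contribute at most $7M$ to $\Phi$.

By (7), (11) and the monotonicity of $\Gamma_W$,
$$\langle c,x\rangle\ge H(f)-H(\bar f)\ge-40\Lambda.$$
Therefore $\Phi\ge-40M$.

*Steps.* Let $\tilde x_p$ be the value at which the stored $\tilde g_p$ and $\tilde\ell_p$ were computed. Throughout a step,
$$|x_p-\tilde x_p|\le\frac{2\lambda}{\tilde\ell_p}\le\frac{2\lambda}{\beta}\min\{\tilde x_p,u_p-\tilde x_p\}.$$
So $x$ stays interior, and each $\ell_p^\pm$ stays within a factor $1\pm\chi q/2$ of its stored value. In particular, $|\partial_p\Phi-\tilde g_p|\le\chi q\tilde\ell_p/2$. Each step therefore lowers $\Phi$ by at least $\chi q\lambda/2$.

It follows that a phase has at most $94M/(\chi q\lambda)$ steps, and that throughout the phase
$$\sum_p\varphi_p(x_p)\le47M. \tag{13}$$
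In particular, $\min\{x_p,u_p-x_p\}\ge u_p(47M)^{-1/\beta}$. Since $1/\beta=O(\log^2M)$, the gradients and lengths stay in the range required by Fact A. The phase takes time $M^{1+o(1)}$.

*Locality.* Because of the meters, a step changes $a(f)$ by at most $\lambda\zeta/\theta$ in $\ell_1$ norm. Its total variation over a phase is thus at most
$$\frac{94M}{\chi q\lambda}\cdot\frac{\lambda\zeta}{\theta}=\frac{94\,\tau b}{\chi q}.$$
At the start of Explore, $a(f)=a^0$. Summing over the phases and using (12) gives
$$\operatorname{vol}(W)=O\big(b\log(UN)/\chi\big).$$
There are at most $3\operatorname{vol}(W)$ edges and drains. Each has $O(\log(UN))$ pieces and is installed at most twice per phase. By (6), fewer than $M$ pieces and meters are needed.

This justifies the size assumption. Indeed, all the estimates hold up to the first opening that would violate it, and the volume bound already counts the vertices about to be opened.

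#### Step 5: the gap at the end of a phase

Let $W$, $f$ and $x$ be the final values, and put $\mathcal E=H(f)-\Gamma_W$. Let $x'$ be the filling that represents $f'=(\bar f+f^W)/2$. By (11),
$$\langle c,x'\rangle\le\tfrac12\big(H(f^W)-H(\bar f)\big)+\Lambda.$$
We have $H(\bar f)\le\Gamma_W+40\Lambda$, and (8) gives $H(f^W)\le\Gamma_W+2\Lambda$. Consequently,
$$\mathcal E\le H(\bar f)+\langle c,x\rangle-\Gamma_W\le22\Lambda+\langle c,x-x'\rangle. \tag{14}$$

The final certificate and the stability estimates of Step 4 give $\langle\nabla\Phi,\Delta\rangle\ge-2q\|\Delta\|_\ell$ for every circulation $\Delta$. Apply this to $\Delta=x'-x$, extended to the meters. Since $-x_p\le\Delta_p\le u_p-x_p$,
$$\varphi_p'\Delta_p+\ell_p|\Delta_p|
=2\ell_p^+\max\{\Delta_p,0\}+2\ell_p^-\max\{-\Delta_p,0\}\le2\beta\varphi_p.$$
Together with (13), this yields
$$\langle c,x-x'\rangle\le94\beta\Lambda+2q\theta\|a(f)-a(f')\|_1.$$
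By (7) and (8), the quantity $\theta\|a(\cdot)-a^0\|_1$ is at most $\mathcal E$ at $f$, at most $40\Lambda$ at $\bar f$, and at most $2\Lambda$ at $f^W$. Hence
$$\theta\|a(f)-a(f')\|_1\le\mathcal E+21\Lambda.$$
As $\beta\le1/100$ and $2q=1/25$, inequality (14) gives $\mathcal E\le24\Lambda+\mathcal E/25$. Thus $\mathcal E\le25\Lambda$, as claimed in Step 2.

#### Step 6: recovering the potentials

After the last phase, $G_W(f)\le\Gamma_W+\gamma^2$. Merge all vertices outside $W$ into $o$. The edges $E(W)$ and the drains of $W$, with costs $h_e$ and $h_i$, now carry a circulation within $\gamma^2$ of optimal.

Give each such arc $e$ the forward and backward weights
$$w_e^\pm=\frac{h_e(f_e\pm\gamma)-h_e(f_e)}{\gamma}.$$
Every simple cycle has weight at least $-\gamma$. For the two directions of a single arc this follows from convexity. For any other cycle, pushing $\gamma$ units around it would otherwise contradict (7).

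Add $\gamma$ to each weight and round up to a multiple of $\gamma$. There is now no negative cycle, so Fact B gives potentials $y'$ with $y'_o=0$ and
$$-w_e^--2\gamma\le t_e(y')\le w_e^++2\gamma.$$
Let $\hat t_e$ be the projection of $t_e(y')$ on $[-w_e^-,w_e^+]$. By convexity, $\hat t_e\in\partial h_e(\hat f_e)$ for some $\hat f_e$ with $|\hat f_e-f_e|\le\gamma$. Equivalently, $\hat t_e$ attains the maximum that defines $h_e(\hat f_e)$.

Output $y_i=\hat t_i$, the value on the drain, for $i\in W$, and $y_i=0$ elsewhere. Then $|t_e(y)-\hat t_e|\le6\gamma$ on $E(W)$. Since the functions $h$ are nonnegative,
$$\psi_e(\hat t_e)\le\hat f_e\hat t_e,\qquad \sigma_i^\tau(y_i)\le\hat f_iy_i.$$
Summing these inequalities and using (4) gives $F_\tau(y)\le(UN)^{O(1)}\gamma$, with a factor independent of $\gamma$. For a small enough moderate $\gamma<1/6$, this is at most $1$. Hence $\tau\|y\|_1\le U+1$.

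It follows that $|\hat t_e|<D$ on every arc, so all the maxima are attained in the interior of $[-D,D]$. Thus $\hat f_e=\psi_e'(\hat t_e)$ on edges, and $\hat f_i\in\partial\sigma_i^\tau(y_i)$ on drains. On each edge,
$$|\psi_e'(t_e(y))-f_e|\le(6U+1)\gamma,$$
so $\|a(y)-a(f)\|_1\le14UM\gamma$.

For $i\notin W$, (9) and (10) give $a_i(f)\in J_i=\partial\sigma_i^\tau(0)$. Therefore $\operatorname{res}^\tau(y)\le15UM\gamma$, which is at most $\tau$ for a small enough moderate $\gamma$. The total time is $M^{1+o(1)}\log(UN)=N^{1+o(1)}$. ∎

### 7.4 Proof of Theorem 1

For $\tau\ge U$, the vector $y=0$ has $\operatorname{res}^\tau(y)=0$. Every call to Explore meets the hypotheses of Proposition 2: the residual condition is tested, the norm condition is inherited from the previous call, and $\tau_{\min}\ge1/(Ub)$ for $b=17B/\delta$. The tests can be evaluated from $\operatorname{res}(0)$ and the edges at $\operatorname{supp}y$, which have already been read.

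Suppose that $B\ge B(\epsilon)$, and choose $y^\circ$ with $\operatorname{vol}(y^\circ)\le B$ and $\operatorname{res}(y^\circ)\le\epsilon$. At each test in line 2, Proposition 1 with parameter $2\tau$ gives
$$\operatorname{res}(y)+\tau\operatorname{vol}(y)\le\tfrac32\epsilon+11\tau B\le17\tau B/\delta,$$
because $\epsilon\le4\tau B/\delta$. So the run reaches $\tau_{\min}$. There, Proposition 1 gives
$$\operatorname{res}(y)\le\epsilon+4\tau_{\min}B=(1+\delta)\epsilon,\qquad
\operatorname{vol}(y)\le2B+4B/\delta+1\le7B/\delta.$$
The algorithm therefore stops with $B\le2B(\epsilon)$. Each guess makes $O(\log(UB/\delta))$ calls to Explore, which gives the stated time. The last claim is Proposition 1 with $y^\circ=y^\star$. ∎

### 7.5 Proof of Corollary 1

The exponential is not globally smooth, so we truncate it. Take $\kappa=1$ for problem (1). Put $\bar\kappa=\max\{\kappa,\kappa^{-1}\}$ and $R=\|A\|_1+\bar\kappa+3$. Continue $\psi_{ij}$ linearly beyond the point where $A_{ij}e^t=R$. Its derivative is then $R$-Lipschitz, and the plan entries in the residual are replaced by $\min\{P_{ij},R\}$.

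Consider a point whose residual is at most $2$, for either the original or the truncated problem. If an entry differs from $A_{ij}$, then its row or column variable is nonzero. The corresponding marginal is then at most $\bar\kappa+2$. Thus all entries are below $R$, and the two residuals agree. Truncation therefore changes neither $B(\epsilon)$ nor the output guarantee.

Let $\Pi$ be $\bar\kappa$ times the given coupling. The flow $f=\Pi-A$ has $a_i(f)\in I_i$ at every vertex. Since $\Pi_{ij}<R$, the tangent inequality
$$\psi_{ij}(t)\ge f_{ij}t-\big(\Pi_{ij}\log(\Pi_{ij}/A_{ij})-\Pi_{ij}+A_{ij}\big)$$
remains valid after truncation. Summing and using (4) gives $F\ge-U_0^{O(1)}$. Finally, $\operatorname{res}(0)\le2\|A\|_1+2\bar\kappa$. This verifies (5). ∎

### 7.6 Proof of Corollary 2

Give each graph edge the function $(1-\alpha)t^2/2$. Join each vertex $i$ to the ground by $\mathsf D_{ii}$ edges with function $\alpha t^2/2$, which only doubles volumes. Take
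$$I_i=[-\alpha\rho\mathsf D_{ii},\ \alpha\rho\mathsf D_{ii}]-\alpha\mathbf 1_{i=s}.$$
Only the seed can have a nonzero initial residual. Since $Q\succeq\alpha\,\mathrm{Id}$, condition (5) holds with $U=2/(\alpha\epsilon)$, and $\|y-y^\star\|_2\le\operatorname{res}(y)/\alpha$. Theorem 1, with accuracy $\alpha\epsilon/2$ and $\delta=1$, proves the first claim.

The second claim follows from standard properties of $y^\star$, which we recall. Taking absolute values does not increase the objective, so $y^\star\ge0$. The vector $w=\alpha\mathbf 1_s-Qy^\star$ satisfies $0\le w\le\alpha\rho\mathsf D\mathbf 1$, with equality on the right over the support of $y^\star$. Since $Q\mathbf 1=\alpha\mathsf D\mathbf 1$, we have $\sum_iw_i\le\alpha$. The support therefore has graph volume at most $1/\rho$.

Finally, $Q^{-1}$ is entrywise nonnegative, so
$$0\le\mathsf D^{-1}\pi-y^\star=Q^{-1}w\le\rho\mathbf 1.$$
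Taking $\epsilon=\rho$ completes the proof. ∎
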